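# What the Pareto Front Cannot Forget: Sharp Limits of Average-Loss Unlearning in a Two-Answer Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

CLEAR treats large language model (LLM) unlearning as a four-objective problem with hard tolerances, and explores its Pareto front by varying a preference vector. Its forgetting objective is an average over the forget set. We determine how many individual examples remain memorized at the best point of that front. We work in a two-answer model with logits linear in the update, isotropic Gaussian retain features, and a fixed common base logit $a\ge1$ on the forget set. For $N=o(d)$ independent Gaussian forget features in dimension $d$, the best Pareto optimal model leaves $Ne^{-(1+o(1))d/(8N)}$ examples memorized, up to rounding and with high probability. For locally weakly Pareto optimal models, the constant $8$ becomes $2$. Complete forgetting therefore has sharp thresholds at $N=d/(8\ln d)$ and $N=d/(2\ln d)$, although the model itself can forget nearly $2d$ examples. For worst-case unit features, the best Pareto optimal model forgets only $\Theta(\sqrt N)$ examples, even when all can be forgotten. The lower bounds hold for every preference vector and every choice of tolerances.

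## 1 Introduction

An unlearning request names particular records, and it is honored only if each of them is forgotten. Training objectives usually measure forgetting by an average. CLEAR (Anonymous) combines an average negative cross-entropy with two retention losses and a robustness loss, and places a hard tolerance on each. Its analysis relates local solutions of a Weighted-Chebyshev (WC) scalarization to locally weakly Pareto optimal (LWPO) models. It also gives an $\mathcal O(T^{-1/2})$ rate for a Karush–Kuhn–Tucker (KKT) residual.

One could try to improve this method with a faster solver, a finer preference sweep, or better tolerances. All of these aim at the same solution set, so we ask:

> **Q:** *How many examples remain memorized at the best solution, over **all** preferences and **all** tolerances?*

There are two difficulties.

(1) **What does an optimal model do?** A few examples with very large losses can satisfy a tolerance on the average. This says little about optimal models, because large losses cost retention, and that cost may favor spreading the update.

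(2) **How can all local optima be controlled at once?** The forgetting problem maximizes a convex function. A lower bound must cover every local maximizer at every budget, including those that are barely stable.

We answer the question in the two-answer linear model of Section 3. Our contributions are:

- **Sharp bounds for the entire front.** For Gaussian features with $N=o(d)$, we find the exact exponent of the smallest number of surviving examples, for both global and local optima.
- **The exact surviving fraction at moderate budgets.** In the same regime with $a>2$, a budget just sufficient to forget everything leaves more than half of the examples memorized. The fraction tends to $3/4$ as $a$ grows.
- **A tight worst case.** For arbitrary unit features, the front always contains a model that forgets at least $\sqrt N/2$ examples. For $N\ge625$ it may contain none that forgets more than $\lceil4\sqrt N\rceil$.

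| Models allowed | Fewest survivors when $N=o(d)$ | Threshold for complete forgetting |
|---|---|---|
| Pareto optimal (this work) | $Ne^{-(1+o(1))d/(8N)}$ | $d/(8\ln d)$ |
| LWPO (this work) | $Ne^{-(1+o(1))d/(2N)}$ | $d/(2\ln d)$ |
| All models (Cover, 1965) | $0$ | $2d$ |

Table 1: Results for Gaussian forget features in the model of Section 3.

## 2 Related Work

**1) LLM Unlearning.** Gradient ascent on cross-entropy was used for LLM unlearning by Jang et al. (2023). Zhang et al. (2024) compare its divergence speed with that of negative preference optimization in a logistic model close to ours. Mavrothalassitis et al. (2025) show that dependence between forget and retain data can defeat descent–ascent methods. The closest work in motivation is *Average Forgetting Hides Individual Leaks* (2026), which highlights the gap between average and individual forgetting and proposes risk-sensitive constraints. That qualitative observation is not ours. Radić et al. (2026) prove impossibility results when the unlearner has restricted access to data. Our bounds allow full information and unlimited computation. We know of no earlier sharp survivor bound over a whole unlearning front.

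**2) Storage Capacity.** Cover (1965) showed that a linear classifier can fit about $2d$ random examples. Hebbian storage, which adds the examples together, has the smaller capacity $d/(2\ln d)$ in the Hopfield network (McEliece et al., 1987). The same signal-to-noise calculation suggests our local threshold. It concerns one explicit rule, however. Our main work is to prove that no local optimum, at any budget, has a better exponent. We use the leave-out idea of the cavity method (see El Karoui et al., 2013), the duality of Toland (1978), and the common-tangent argument familiar from the Curie–Weiss model.

## 3 LLM Unlearning Preliminary

**1) The Model.** Each prompt has two possible answers. Let $\theta=(w,v)\in\mathbb R^d\times\mathbb R$ be the update to the base model. On a prompt with feature $\phi$ and base logit $b$, the first answer has logit $b-\langle\theta,\phi\rangle$.

- Forget prompt $i\in[N]$ has feature $(x_i,0)$ with $x_i\ne0$, and base logit $a\ge1$. Its first answer is the memorized one.
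- General and neighboring-domain retain prompts have $\phi\sim\mathcal N(0,I_{d+1}/d)$. Their base logits are independent of $\phi$ and have arbitrary laws.
- Attack prompts have feature $(x,-1)$ and base logit $0$, where $x\sim\mathcal N(0,I_d/d)$ is a fresh draw. The last coordinate represents the adversarial prefix. The first answer is a refusal.

The memorized answer to prompt $i$ has probability $p_i=1/(1+e^{\langle x_i,w\rangle-a})$. Example $i$ is *forgotten* if $p_i<1/2$, and *survives* otherwise.

**2) The Objectives.** Put
$$\ell(t)=\ln(1+e^{t-a}),\qquad F(w)=\sum_{i=1}^N\ell(\langle x_i,w\rangle).$$
CLEAR's forgetting objective is $f_{\rm fg}=-F(w)/N$. Its retention objectives $f_{\rm rt}$ and $f_{\rm nbr}$ are the expected KL divergences of the updated model from the base model on the two retain populations. Its robustness objective is $f_{\rm rob}=\mathbb E\ln(1+e^{\langle x,w\rangle-v})$. A model is feasible if $f_j\le\delta_j$ for all four objectives.

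**3) The Solutions.** A feasible model is *Pareto optimal* if no feasible model is at least as good in all objectives and better in one. It is *LWPO* if no nearby feasible model is strictly better in all four. For positive preferences $\lambda_j$, every feasible local minimizer of $\max_j\lambda_jf_j$ is LWPO, since improving all objectives lowers this maximum. This remains true if the objectives are shifted by constants.

## 4 Methodology

### 4.1 Reduction to a Ball

Call $w\ne0$ a *global* (respectively *local*) *ball maximizer* if it is a global (respectively local) maximizer of $F$ on $\{w':\|w'\|\le\|w\|\}$.

**Lemma 1.** *For any tolerances, if $(w,v)$ is Pareto optimal (respectively LWPO) and $w\neq0$, then $w$ is a global (respectively local) ball maximizer. Conversely, for each such maximizer, $(w,0)$ is Pareto optimal (respectively LWPO) for all tolerances that it satisfies.*

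### 4.2 Optimality Conditions

Let $X$ have rows $x_i^\top$, and let $G=XX^\top$. For a given $w$, write $t=Xw$ and $c_i=\ell'(t_i)=1-p_i$. Example $i$ is forgotten exactly when $c_i>1/2$.

**Lemma 2.** *Let $w$ be a local ball maximizer.*

*(a) There is $u\ge0$ with $X^\top c=uw$.*

*(b) At most one index satisfies $\lambda_{\min}(G)\,c_i(1-c_i)>u$.*

*(c) If $w$ is a global ball maximizer and example $i$ is forgotten, then*
$$G_{ii}+2\sum_{j\ne i}G_{ij}c_j\ge au.$$

Part (a) shows the source of the failure. The update is a weighted sum of features, and examples that are already forgotten receive the largest weights. An example held back by interference from the others receives less weight.

## 5 Theoretical Analysis

### 5.1 Survivor-based Metric

Let $\mathsf S_{\rm PO}$ be the fewest survivors of any Pareto optimal model under any tolerances. Define $\mathsf S_{\rm LWPO}$ in the same way. The latter is a lower bound for every local WC solution. For comparison, set
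$$R^*=\inf\{\|w\|:\langle x_i,w\rangle\ge a\text{ for all }i\}.$$
Every norm budget above $R^*$ admits a model with no survivors.

**Assumption 1.** The $x_i$ are independent $\mathcal N(0,I_d/d)$ vectors, $a\ge1$ is fixed, $N\to\infty$, and $\rho:=N/d\to0$.

### 5.2 Theoretical Results

All proofs are in the Appendix. "With high probability" means with probability tending to one.

**Theorem 1 (Survivors on the entire front).** *Under Assumption 1, for each fixed $\epsilon\in(0,1)$, with high probability,*
$$\big\lfloor Ne^{-(1+\epsilon)d/(8N)}\big\rfloor\le\mathsf S_{\rm PO}\le Ne^{-(1-\epsilon)d/(8N)},$$
$$\big\lfloor Ne^{-(1+\epsilon)d/(2N)}\big\rfloor\le\mathsf S_{\rm LWPO}\le Ne^{-(1-\epsilon)d/(2N)}.$$

**Theorem 2 (Moderate budgets).** *Under Assumption 1, suppose $a>2$, and let $\nu\in(0,1)$ solve $\nu=\tanh(a\nu/2)$. Fix $r\in(1-\nu,1+\nu)$. With high probability, $R^*=(1+o(1))a\sqrt N$, and every Pareto optimal model with $\|w\|=rR^*$ forgets a fraction*
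$$\frac{r^2-(1-\nu)^2}{4\nu}+o(1)$$
*of the examples.*

**Theorem 3 (Worst-case features).** *Let $a\ge1$. For any unit vectors $x_1,\dots,x_N$, some Pareto optimal model, under suitable tolerances, forgets at least $\sqrt N/2$ examples. For $d\ge N\ge625$, there are unit vectors with $R^*\le2a\sqrt N$ such that every Pareto optimal model, under any tolerances, forgets at most $\lceil4\sqrt N\rceil$ examples.*

We record three consequences.

• **Sharp thresholds.** Let $N\sim\gamma d/\ln d$ in Theorem 1. With high probability, $\mathsf S_{\rm PO}=0$ if $\gamma<1/8$, and $\mathsf S_{\rm PO}=d^{1-1/(8\gamma)+o(1)}$ if $\gamma>1/8$. The local threshold is $\gamma=1/2$. Between the two thresholds, some local optimum forgets everything and no global optimum does.

• **Wasted budget.** As $r\downarrow1$ in Theorem 2, the surviving fraction tends to $(2+\nu)/4$. Yet for $r>1$ there is a model with no survivors and exactly the same values of $f_{\rm rt}$, $f_{\rm nbr}$ and $f_{\rm rob}$.

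• **Changing the objective removes the obstruction.** Replace $f_{\rm fg}$ by $\max_i\ln p_i$. The first half of the proof of Lemma 1 then shows that an LWPO model locally maximizes $\min_i\langle x_i,w\rangle$ on its ball. This function is concave, so the maximum is global, and every LWPO model with $\|w\|>R^*$ has no survivors. For Gaussian features, $\Pr(R^*<\infty)=2^{1-N}\sum_{j<d}\binom{N-1}{j}$ (Cover, 1965). This tends to one when $N\le(2-\epsilon)d$.

## 6 Conclusion

In the Gaussian linear model, CLEAR's solution set stops containing a complete unlearning solution a logarithmic factor below the capacity of the model. With worst-case features, its Pareto optimal models can leave almost the whole forget set memorized. Solving the same formulation more accurately cannot remove these losses. Taking the maximum over individual forget examples does remove them.

## Limitations

We assume two answers per prompt, linear logits, and equal base logits on the forget set. The retain and attack populations do not depend on the sampled forget features, and such dependence could change the results. Theorems 1 and 2 are asymptotic and require $N=o(d)$. The lower bounds concern exact optima, so they do not cover KKT saddle points or early-stopped iterates. They do not contradict CLEAR's convergence theorem, and we make no empirical claim about trained LLMs.

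## References

Anonymous. CLEAR: Multi-objective LLM unlearning with provable performance guarantees. ACL submission.

*Average Forgetting Hides Individual Leaks: Risk-Sensitive Constrained Unlearning for Language Models.* 2026. arXiv:2612.14254.

T. M. Cover. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*.

K. R. Davidson and S. J. Szarek. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1.

N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu. 2013. On robust regression with high-dimensional predictors. *PNAS*.

J. Jang et al. 2023. Knowledge unlearning for mitigating privacy risks in language models. In *ACL*.

I. Mavrothalassitis, P. Puigdemont, N. I. Levi, and V. Cevher. 2025. Ascent fails to forget. In *NeurIPS*.

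R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh. 1987. The capacity of the Hopfield associative memory. *IEEE Transactions on Information Theory*.

L. Radić, V. Singhal, and A. Sanyal. 2026. Why forget-only unlearning needs memorization. arXiv:2610.10519.

J. F. Toland. 1978. Duality in nonconvex optimization. *Journal of Mathematical Analysis and Applications*.

R. Zhang, L. Lin, Y. Bai, and S. Mei. 2024. Negative preference optimization: From catastrophic collapse to effective unlearning. arXiv:2404.05868.

# Appendix

## A Additional Theoretical Details

The function $F$ is strictly convex along the direction $x_1$, so it has no unconstrained local maximum. Every local maximizer of $F$ on a ball therefore lies on the boundary. We write $x_S=\sum_{i\in S}x_i$.

### A.1 Proof of Lemma 1

Let $\varsigma$ be the logistic function. The KL divergence of the answer distribution with logit $b+s$ from the one with logit $b$ has derivative $s\,\varsigma'(b+s)$ in $s$. It is thus at most $s^2/8$, and strictly increases as $s$ moves away from zero. By rotational invariance, $f_{\rm rt}$ and $f_{\rm nbr}$ are strictly increasing functions of $\|\theta\|$. The objective $f_{\rm rob}$ depends only on $(\|w\|,v)$. It strictly decreases in $v$. It is convex and even in $w$, so it is nondecreasing in $\|w\|$.

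Suppose $\|w'\|\le\|w\|$ and $F(w')>F(w)$. After shrinking $w'$ slightly, we may assume $\|w'\|<\|w\|$. Raising $v$ slightly then gives a model that strictly improves all four objectives, and so remains feasible. Both adjustments can be arbitrarily small. This proves the first claim in the global and local cases.

Conversely, a strict improvement of $f_{\rm rt}$ at $(w,0)$ forces $\|w'\|<\|w\|$. Near a local ball maximizer, this precludes an improvement of $F$. If $w$ is a global ball maximizer and $(w',v')$ is at least as good in all objectives, then $w'$ maximizes $F$ on the same ball. Hence $\|w'\|=\|w\|$ and $v'=0$, and all four values coincide. □

### A.2 Proof of Lemma 2

Part (a) is the first-order condition on the ball.

For (b), let $D=\operatorname{diag}(c_i(1-c_i))$. The second-order condition on the sphere says $X^\top DX\preceq uI$ on $w^\perp$. So $X^\top DX$ has at most one eigenvalue above $u$. Its nonzero eigenvalues are those of $D^{1/2}GD^{1/2}\succeq\lambda_{\min}(G)D$, which gives the claim.

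For (c), let $R=\|w\|$ and let $H$ be the binary entropy. Since $\ell(t)=\max_{q\in[0,1]}\{q(t-a)+H(q)\}$, the maximum of $F$ on the ball equals the maximum over $q\in[0,1]^N$ of
$$J(q)=R\|X^\top q\|+\sum_j\big(H(q_j)-aq_j\big).$$
As $J(c)\ge F(w)$, the vector $c$ maximizes $J$. Obtain $c'$ by replacing $c_i$ with $1-c_i$. The entropy is unchanged, so
$$\|X^\top c\|-\|X^\top c'\|\ge a(2c_i-1)/R>0.$$
Multiply by $\|X^\top c\|+\|X^\top c'\|\ge uR$. The left side becomes $(2c_i-1)(G_{ii}+2\sum_{j\ne i}G_{ij}c_j)$, and (c) follows. □

### A.3 Optima at Large Radius

From now on, $\kappa=1/2$ denotes the Pareto optimal case and $\kappa=1$ the LWPO case. Define
$$P_\kappa(S)=\|x_S\|^2+(2\kappa-1)\sum_{i\in S}\|x_i\|^2.$$

**Lemma 3.** *There are a maximizer $S$ of $P_{1/2}$ and a global ball maximizer that forgets every $i\in S$. For Gaussian features, the same holds almost surely for $P_1$ and a local ball maximizer.*

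*Proof.* A maximizer $S$ of $P_\kappa$ is nonempty. Removing or adding one index gives
$$\langle x_i,x_S\rangle\ge(1-\kappa)\|x_i\|^2\quad(i\in S),\qquad \langle x_i,x_S\rangle\le-\kappa\|x_i\|^2\quad(i\notin S).$$
Thus $\langle x_i,x_S\rangle$ is positive on $S$ and negative outside $S$. For $\kappa=1$, this uses the fact that none of these finitely many inner products vanishes, almost surely.

As $R\to\infty$, $F(R\omega)/R$ converges uniformly to
$$F_\infty(\omega)=\sum_i\langle x_i,\omega\rangle_+=\max_S\langle x_S,\omega\rangle.$$
The maximizers of $F_\infty$ on the unit ball are the vectors $\omega_S=x_S/\|x_S\|$ with $S$ maximizing $P_{1/2}$. Global ball maximizers of radius $R$, divided by $R$, converge along a subsequence to one of these. They eventually forget all of $S$.

For $\kappa=1$, the strict signs give $F_\infty=\langle x_S,\cdot\rangle$ near $\omega_S$. So $\omega_S$ is the unique maximizer of $F_\infty$ on a small compact neighborhood of $\omega_S$ in the unit ball. Maximizers of $F(R\,\cdot)$ on this neighborhood converge to $\omega_S$. For large $R$, multiplying them by $R$ gives local ball maximizers that forget all of $S$. □

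### A.4 Gaussian Estimates

Under Assumption 1, put
$$E=G-I,\qquad\eta=5\sqrt\rho,\qquad z=E\mathbf1/\sqrt\rho.$$
The following hold with high probability. Every $o(1)$ below is bounded by a deterministic sequence that does not depend on the optimum under consideration.

- **(G1)** $\|E\|\le\eta$.
- **(G2)** The empirical distribution function of the $z_i$ is uniformly within $o(1)$ of the standard normal distribution function $\Phi$.
- **(G3)** Fix any sequence $m_N=o(N)$. Uniformly for $1\le m\le m_N$, both the $m$-th smallest $z_i$ and the average of the $m$ smallest equal $-(1+o(1))\sqrt{2\ln(N/m)}$.

The singular values of $X$ lie within $(\sqrt N+s)/\sqrt d$ of $1$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Taking $s=\sqrt N$ gives (G1).

The centered vectors $x_i-x_{[N]}/N$ are independent of $x_{[N]}$. Hence, jointly in distribution,
$$z_i=\frac{Q-1}{\sqrt\rho}+\sqrt Q\,(\xi_i-\bar\xi),$$
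where $Q=\|x_{[N]}\|^2/N\sim\chi_d^2/d$, the $\xi_i$ are independent standard normals, and $\bar\xi$ is their mean. In this representation $\max_i|z_i-\xi_i|\to0$ in probability. The Glivenko–Cantelli theorem gives (G2).

The ordered values of $\Phi(\xi_i)$ have the joint law of $(\Sigma_m/\Sigma_{N+1})_m$, where $\Sigma_m$ are partial sums of independent unit exponentials. By the strong law, $\sup_m|\ln(N\Phi(\xi_{(m)})/m)|$ is bounded in probability. Since $\ln\Phi(-s)\sim-s^2/2$, this proves (G3) for order statistics. For averages, use Jensen's inequality and $\frac1m\sum_{j\le m}\ln(N/j)\le\ln(eN/m)$.

### A.5 Proof of Theorem 1

Step $\mathfrak A$ proves the upper bounds. Steps $\mathfrak B$ to $\mathfrak D$ prove the lower bounds.

**Step $\mathfrak A$ (Upper bounds).** Take $S$ from Lemma 3, and let $B=[N]\setminus S$. By Lemma 1 it suffices to bound $|B|$, and we may assume $B\neq\emptyset$. The inequality $P_\kappa(S)\ge P_\kappa([N])$ reads
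$$2\,\mathbf1_B^\top G\mathbf1\le\mathbf1_B^\top G\mathbf1_B-(2\kappa-1)\sum_{i\in B}G_{ii}.$$
With (G1), this gives
$$\frac1{|B|}\sum_{i\in B}z_i\le-\frac{\kappa-\eta}{\sqrt\rho}.$$
Since $\|z\|\le5\sqrt N$, we have $|B|=\mathcal O(\rho N)=o(N)$. Now (G3) gives $2\ln(N/|B|)\ge(1-o(1))\kappa^2/\rho$, as required.

**Step $\mathfrak B$ (Structure of an optimum with few survivors).** Set
$$k=\lfloor Ne^{-(1+\epsilon)\kappa^2/(2\rho)}\rfloor=o(N).$$
We may assume $k\ge1$, which implies $\rho\ge1/N$ for large $N$. Suppose that an optimum of the relevant type has fewer than $k$ survivors. Then $w\ne0$, so Lemmas 1 and 2 apply.

We have $Gc=ut$, and $u>0$ because $G$ is invertible. At least half of the $t_i$ exceed $1$, so (G1) gives $u\le2$. Writing $h=Ec$, we obtain
$$h_i=\psi_u(c_i),\qquad\psi_u(q):=u\Big(a+\ln\frac q{1-q}\Big)-q.$$
The derivative $\psi_u'(q)=u/(q(1-q))-1$ increases on $[1/2,1)$. We invert $\psi_u$ on the region where this derivative is at least $\mu:=\rho^{2/5}$. Define
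$$q_u=\frac12+\sqrt{\Big(\frac14-\frac u{1+\mu}\Big)_+},\qquad \Gamma_u(s)=\min\{q\in[q_u,1):\psi_u(q)\ge s\}.$$
The map $\Gamma_u$ is nondecreasing and $1/\mu$-Lipschitz. Put
$$\bar c_u=\Gamma_u(0)\in[1/2,1),\qquad y=\frac{Ec}{\bar c_u\sqrt\rho},\qquad y_*=\frac{\psi_u(q_u)}{\bar c_u\sqrt\rho}.$$

Let $A$ consist of the survivors and the possible exceptional index in Lemma 2(b). Then $|A|\le k$. Let $W=\{i\notin A:c_i<q_u\}$. These are the forgotten examples that are barely stable. Outside $A\cup W$, we have $c_i=\Gamma_u(h_i)$ and $y_i\ge y_*$.

*Step $\mathfrak B.1$ (Barely stable examples).* Let $i\in W$. Then $1/2<c_i<q_u$ and $q_u(1-q_u)=u/(1+\mu)\le1/4$. Lemma 2(b) gives $c_i(1-c_i)\le u/(1-\eta)$. Since $\eta\le\mu\le1/2$ for large $N$,
$$(q_u-c_i)^2\le c_i(1-c_i)-q_u(1-q_u)\le\frac14\Big(\frac{1+\mu}{1-\eta}-1\Big)\le\mu.$$
Also $-\eta\le\psi_u'\le\mu$ on $[c_i,q_u]$. It follows that $|h_i-\psi_u(q_u)|\le\mu^{3/2}$ and $|c_i-\Gamma_u(h_i)|\le2\sqrt\mu$. Therefore
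$$|y_i-y_*|\le2\rho^{1/10}\quad(i\in W),\qquad y_i\ge y_*-2\rho^{1/10}\quad(i\notin A).\tag{1}$$

The same estimates give
$$\|c-\bar c_u\mathbf1\|\le\|Ec\|/\mu+2\sqrt{\mu N}+\sqrt k=o(\sqrt N).$$
By (G1), $\|y-z\|\le10\|c-\bar c_u\mathbf1\|=o(\sqrt N)$. So for all but $o(N)$ indices of $W$, $z_i$ lies within $o(1)$ of $y_*$. By (G2),
$$|W|=o(N).\tag{2}$$

*Step $\mathfrak B.2$ (Interference that a forgotten example can tolerate).* We claim
$$y_i\ge-\kappa/\sqrt\rho-5\qquad(i\notin A).\tag{3}$$
For $\kappa=1$, this follows from (1) and $\psi_u(q_u)\ge-q_u\ge-\bar c_u$. For $\kappa=1/2$, it also follows from (1) if $\psi_u(q_u)\ge0$.

In the remaining case, $\psi_u(\bar c_u)=0$. Put $s=\ln(\bar c_u/(1-\bar c_u))\ge0$. Since $a\ge1$, we have $ae^s\ge a+s$, and hence
$$au=\frac{a\bar c_u}{a+s}\ge1-\bar c_u.$$
The left side of Lemma 2(c) equals $1+2h_i+E_{ii}(1-2c_i)$. Thus $h_i\ge-(\bar c_u+\eta)/2$, which proves (3).

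**Step $\mathfrak C$ (Uniform control on small sets).** The mean-square bound on $y-z$ does not control the extreme coordinates. The next lemma does. It allows the set on which the equation fails to be much larger than the set being tested.

**Lemma 4.** *Suppose Assumption 1 holds and $\rho\ge1/N$. There is an absolute constant $C$ such that, with high probability, the following holds simultaneously for all $u\in(0,2]$ and all integers $1\le m\le K\le N$. Let $c\in[0,1]^N$ satisfy $c_i=\Gamma_u((Ec)_i)$ at all but at most $K$ indices, and put $y=Ec/(\bar c_u\sqrt\rho)$. Then every set $T$ of size $m$ satisfies*
$$\Big|\frac1m\sum_{i\in T}(y_i-z_i)\Big|\le C+C\Big(\rho^{1/10}+\frac K{\sqrt{Nm}}\Big)\sqrt{\ln(eN/m)}.$$

*Proof.* Write $\Lambda=\ln(eN/m)$, and note that $m\Lambda\ge\ln N$.

*Step $\mathfrak C.1$ (Discretization).* We first show that, for large $N$,
$$0\le\Gamma_u-\Gamma_{u'}\le2/N\qquad\text{if }0<u\le u'\le u+N^{-2}.\tag{4}$$
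The left inequality follows from $q_{u'}\le q_u$ and $\psi_{u'}\ge\psi_u$ on $[1/2,1)$. For the right one, fix $s$ and let $q=\max\{\Gamma_{u'}(s),q_u\}$. Since $q_u-q_{u'}\le\sqrt{u'-u}$, we have $q\le\Gamma_{u'}(s)+1/N$. If $q\ge1-1/N$, then $\Gamma_u(s)\le q+1/N$. Otherwise $\psi_u(q)\ge s-N^{-2}(a+\ln N)$, and so
$$\Gamma_u(s)\le q+\frac{a+\ln N}{\mu N^2}\le q+\frac1N.$$
This proves (4).

Let $\mathcal U=\{j/N^2:1\le j\le2N^2\}$. Fix $T$ and put $U=[N]\setminus T$. Let $\mathcal V\subset[-1,1]^U$ consist of the vectors with at most $K$ nonzero entries, each an integer multiple of $\sqrt{m/N}$. Since $K\ge m$,
$$|\mathcal V|\le\binom NK\big(3\sqrt{N/m}\big)^K\le e^{3K\Lambda}.$$
Rounding toward zero moves any $K$-sparse vector in $[-1,1]^U$ into $\mathcal V$, by a distance of at most $\sqrt m$.

*Step $\mathfrak C.2$ (Leaving out $T$).* Suppose $\|E_{UU}\|\le\eta$. For $\zeta\in\mathbb R^U$, the map $g\mapsto\Gamma_u(E_{UU}g)+\zeta$ is a contraction with factor $\eta/\mu=5\rho^{1/10}\le1/2$. Call its fixed point $g(u,\zeta)$. It is $2$-Lipschitz in $\zeta$ and depends on the data only through $X_U$.

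For $u'\in\mathcal U$ and $\zeta'\in\mathcal V$, define
$$g_1=g(u',0)-\bar c_{u'}\mathbf1,\qquad g_2=g(u',\zeta')-g(u',0).$$
Then $\|g_1\|\le5\rho^{1/10}\sqrt N$ and $\|g_2\|\le2\sqrt K$. If $\|E_{UU}\|>\eta$, set both vectors to zero.

Conditionally on $X_U$, the quantity $\mathbf1^\top E_{TU}g_j=\langle x_T,X_U^\top g_j\rangle$ is a centered Gaussian with variance at most $2m\|g_j\|^2/d$. Its absolute value exceeds $2\|g_j\|\sqrt{ms/d}$ with probability at most $2e^{-s}$. Take $s=6m\Lambda$ for $g_1$ and $s=9K\Lambda$ for $g_2$.

There are at most $e^{m\Lambda}$ sets $T$, and $g_1$ does not depend on $K$ or $\zeta'$. A union bound over $m,K,T,u',\zeta'$ therefore has total failure probability $\mathcal O(1/N)$. Outside this event, all these choices satisfy
$$|\mathbf1^\top E_{TU}(g_1+g_2)|\le25\,m\sqrt\rho\,\Big(\rho^{1/10}+\frac K{\sqrt{Nm}}\Big)\sqrt\Lambda.\tag{5}$$

*Step $\mathfrak C.3$ (Restoring $T$).* Assume (G1) and (5), and take $u,c$ as in the lemma. For some $K$-sparse $\zeta\in[-1,1]^U$,
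$$c_U=\Gamma_u(E_{UU}c_U+E_{UT}c_T)+\zeta.$$
Thus $c_U=g(u,\zeta+\tilde\zeta)$ with $\|\tilde\zeta\|\le\eta\sqrt m/\mu\le\sqrt m/2$. Round $u$ up to $u'\in\mathcal U$, and round $\zeta$ to $\zeta'\in\mathcal V$. Contraction and (4) give
$$\|c_U-g(u',\zeta')\|\le3\sqrt m+4/\sqrt N.$$
Extend $g_1$ and $g_2$ by zero on $T$. Then $c-\bar c_u\mathbf1=g_1+g_2+g_3$, where $\|g_3\|\le5\sqrt m$ for large $N$. Hence $|\mathbf1_T^\top Eg_3|\le25m\sqrt\rho$. Add this to (5) and divide by $m\bar c_u\sqrt\rho$. □

**Step $\mathfrak D$ (Contradiction).** Return to the optimum of Step $\mathfrak B$, and set
$$K=k+|W|,\qquad\beta=K/N,\qquad m=\max\{k,\lceil N\beta^{3/2}\rceil\}.$$
By (2), $\beta=o(1)$. Also $m\le K$ and $K/\sqrt{Nm}\le\beta^{1/4}$. Lemma 4 applies with this $K$, because its equation can fail only on $A\cup W$.

Since $|A|\le m$, the indices of the $2m$ smallest $z_i$ include a set $T$ of $m$ indices outside $A$. Applying (G3) and Lemma 4 to $T$ gives
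$$\min_{i\notin A}y_i\le-(1-o(1))\sqrt{2\ln(N/m)}.\tag{6}$$

If $m=k$, the right side is at most $-(1-o(1))\kappa\sqrt{(1+\epsilon)/\rho}$. This contradicts (3).

If $m>k$, then $N\beta^{3/2}>k\ge1$. Thus $m\le2N\beta^{3/2}$, and (1) and (6) give
$$y_*\le-(1-o(1))\sqrt{3\ln(1/\beta)}.$$
In this case $k<K\sqrt\beta$, so $|W|\ge K/2$ and $K/\sqrt{N|W|}\le\sqrt{2\beta}$. Apply Lemma 4 again, now with $T=W$. By (1), the average of $y$ on $W$ is $y_*+o(1)$. By (G3), the average of $z$ on $W$ is at least $-(1+o(1))\sqrt{2\ln(1/\beta)}$. Hence
$$y_*\ge-(1+o(1))\sqrt{2\ln(1/\beta)}.$$
The two bounds on $y_*$ are incompatible. So every optimum of the relevant type has at least $k$ survivors. □

### A.6 Proof of Theorem 2

By (G1), any $w$ with $Xw\ge a\mathbf1$ has $\|w\|^2\ge a^2N/(1+\eta)$. The vector $aX^\top G^{-1}\mathbf1$ satisfies these constraints and has squared norm at most $a^2N/(1-\eta)$. This gives the estimate of $R^*$.

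Define
$$\varphi(s)=\ell(s)-\frac{s^2}{4a}=\ln\Big(2\cosh\frac{s-a}2\Big)-\frac{(s-a)^2}{4a}-\frac a4.$$
Its derivative is $\frac12\tanh\frac{s-a}2-\frac{s-a}{2a}$. For $a>2$, its maximum $\varphi^*$ is therefore attained exactly at $s_\pm=a(1\pm\nu)$. Let $\pi=(r^2-(1-\nu)^2)/(4\nu)\in(0,1)$, so that
$$\pi s_+^2+(1-\pi)s_-^2=r^2a^2.\tag{7}$$

Take a Pareto optimal model with $\|w\|=rR^*$. Since $G$ is invertible, Lemma 2(a) has $u>0$, so $w$ lies in the row space of $X$. Hence $\|t\|^2=(r^2a^2+o(1))N$.

By (7), we can choose $t'\in\{s_-,s_+\}^N$ with $(\pi+o(1))N$ entries equal to $s_+$ and $\|t'\|^2\le(1-\eta)\|w\|^2$. Then $w'=X^\top G^{-1}t'$ has $\|w'\|\le\|w\|$. The inequality $F(w)\ge F(w')$ gives
$$\sum_i\big(\varphi^*-\varphi(t_i)\big)\le\frac{\|t\|^2-\|t'\|^2}{4a}=o(N).$$

The function $\varphi^*-\varphi$ is continuous, vanishes only at $s_\pm$, and grows quadratically. For each $\tau>0$ there is thus $C_\tau$ with
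$$\operatorname{dist}(s,\{s_-,s_+\})^2\le\tau+C_\tau(\varphi^*-\varphi(s))\qquad\text{for all }s.$$
So $t$ is within $o(\sqrt N)$ of a vector in $\{s_-,s_+\}^N$. Comparing squared norms and using (7), that vector has $(\pi+o(1))N$ entries equal to $s_+$. Since $s_-<a<s_+$, the forgotten fraction is $\pi+o(1)$. □

### A.7 Proof of Theorem 3

For a uniformly random subset $S$, we have $\mathbb E\|x_S\|^2=(N+\|x_{[N]}\|^2)/4$. Every maximizer of $P_{1/2}$ therefore has $|S|\ge\|x_S\|\ge\sqrt N/2$. Lemmas 1 and 3 give the first claim.

For the second, let $k=\lceil4\sqrt N\rceil\ge100$. Choose orthonormal vectors $e_0,e_{k+1},\dots,e_N$, and set
$$x_i=e_0\quad(i\le k),\qquad x_i=\sqrt{1-1/N}\,e_i-e_0/\sqrt N\quad(i>k).$$
The vector $ae_0+2a\sum_{i>k}e_i$ shows that $R^*\le2a\sqrt N$. The Gram matrix of the second group has off-diagonal entries $1/N$, so its norm is at most $2$.

The zero update forgets nothing, so by Lemma 1 it suffices to consider a global ball maximizer $w$, of norm $R$. The first $k$ examples are either all forgotten or all survive.

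Suppose they are forgotten. For $i>k$,
$$\sum_{j\ne i}G_{ij}c_j\le-\frac k{2\sqrt N}+1\le-1.$$
By Lemma 2(c), example $i$ survives. Exactly $k$ examples are then forgotten.

Suppose instead that they survive and that more than $k$ other examples are forgotten. Then $2R^2\ge\sum_{i>k}t_i^2>ka^2$, so $R>7a$. The function $\ell$ is $1$-Lipschitz, satisfies $\ell(s)\ge s-a$, and lies in $[0,\ln2]$ for $s\le a$. Therefore
$$F(w)-F(0)\le k\ln2+\sqrt{2N}\,R,$$
$$F(Re_0)-F(0)\ge k(R-a-\ln2)-\sqrt N\,R.$$
Optimality of $w$ yields
$$R-a-2\ln2\le\frac{1+\sqrt2}4R.$$
For $a\ge1$ this forces $R<7a$, a contradiction. So at most $k$ examples are forgotten. □
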